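\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coll}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mA}{\mathcal A}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mI}{\mathcal I}
\newcommand{\mN}{\mathcal N}
\newcommand{\mX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Sharp Generalization Bounds for Multi-marginal Wasserstein GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-marginal Wasserstein GAN (MWGAN) of Cao et al.\ compares $N+1$ domains through one discriminator, which is constrained on tuples of training points. Its generalization analysis leaves two questions open: (i) what happens when the constraints depend on the sample; (ii) how the sample size must grow with the capacity of the discriminator. We answer both. Consider an $\alpha$-smooth cost on $[0,1]^d$ with $0<\alpha\le2$ and $d\ge(2+2/N)\alpha$, and a discriminator class of metric entropy $H$ that attains the population transport cost. We prove that the worst-case number of samples per domain needed for accuracy $\epsilon$ is of order
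\[
\min\{H,\epsilon^{-d/\alpha}\}^{\frac1{N+1}}\,\big(\epsilon^{-d/\alpha}\big)^{\frac N{N+1}}.
\]
The upper bound requires no density and no continuity of the discriminator in its input. It improves the empirical transport rate $n^{-\alpha/d}$ by the factor $(H/n)^{\alpha/(Nd)}$ when $H\le n$. No estimator does better when $H$ is polynomially smaller than $\epsilon^{-d/\alpha}$. The results extend to imbalanced domains, and show that the published dimension-free bound does not hold for sampled constraints.
\end{abstract}

\section{Introduction}

MWGAN \cite{cao} learns to translate a source domain into $N$ target domains by minimizing a multi-marginal Wasserstein distance. The distance is computed from the Kantorovich dual, with all potentials proportional to one discriminator. Theorem 3 of \cite{cao} states that the empirical and population distances differ by at most $\epsilon$, with probability $1-e^{-\kappa}$, once each domain has
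\begin{equation}\label{eq:old}
n\ge C\kappa\Delta^2\log(L\kappa/\epsilon)/\epsilon^2
\end{equation}
samples. Here the discriminator has $\kappa$ parameters, is $L$-Lipschitz in them, and is bounded by $\Delta$. Two difficulties remain.

First, the inter-domain constraints of MWGAN are imposed only on the observed points \cite[Problems 3 and 4]{cao}. The proof of \eqref{eq:old} compares two suprema over the same class, so it applies when the constraints are fixed in advance. With sampled constraints, the trained discriminator may be infeasible for the population problem. A small probability of violation under independent draws does not settle the matter, because the relevant violations lie near an optimal transport plan, which is typically singular.

Second, the available bounds do not combine the capacity of the discriminator with the geometry of the cost. One can control sampled constraints by allowing all potentials and using the theory of empirical optimal transport. For an $\alpha$-smooth cost this requires $\epsilon^{-d/\alpha}$ samples, however small the discriminator is. In the other direction, \eqref{eq:old} grows linearly in $\kappa$ even after the discriminator can represent every potential.

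In this paper, we prove a removal lemma for sampled constraints and use it to find the sample complexity of MWGAN up to constant factors (see Table \ref{tab}). Our contributions are the following.
\begin{itemize}
\item We prove a generalization bound that accounts for sampled constraints. It allows arbitrary marginals, unequal sample sizes and dependence between domains. In high dimension, the capacity enters the balanced sample size only through its $(N+1)$-th root (Theorem \ref{thm:upper}).
\item We show that both sample size conditions in this bound are necessary, already for sums of powers of Euclidean distances (Theorem \ref{thm:lower}).
\item We prove a minimax lower bound for all estimators. It matches the upper bound for balanced domains in high dimension, unless the capacity is close to that of the unrestricted problem, where it loses a logarithmic factor (Theorem \ref{thm:minimax} and Corollary \ref{cor}).
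\end{itemize}

\begin{table}[t]
\centering
\caption{Samples per domain for accuracy $\epsilon$ at fixed confidence. Here $\Delta=1$, $H=\kappa\log(3L/\epsilon)$, $k=\epsilon^{-d/\alpha}$ and $d\ge(2+2/N)\alpha$. The last two rows assume that the class attains the population transport cost.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Constraints & Result & Sample size\\
\midrule
fixed & Cao et al.\ \cite{cao} & $\kappa\log(L\kappa/\epsilon)\,\epsilon^{-2}$\\
fixed, $\alpha=1$ & Proposition \ref{prop:fixed} & $\min\{H,k\}^{1-2/d}\,\epsilon^{-2}$\\
sampled & empirical transport \cite{dudley,chizat,manole,hundrieser} & $k$\\
sampled & Corollary \ref{cor} (sharp) & $\min\{H,k\}^{1/(N+1)}\,k^{N/(N+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Generalization of GANs.}
The bound \eqref{eq:old} adapts the covering argument of Arora et al.\ \cite{arora}. Zhang et al.\ \cite{zhang} give bounds in terms of Rademacher complexity, and Ji and Liang \cite{ji} give upper and minimax lower bounds for neural net distances. Taghvaei and Jalali \cite{taghvaei} study restricted convex potentials with exact conjugates. In these works the admissible class does not depend on the data. The sampled formulation for two domains appears in Liu et al.\ \cite{liu}.

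\textbf{Empirical optimal transport.}
With unrestricted potentials, the sampled dual is the empirical transport cost. For $d>2\alpha$ its error is of order $n^{-\alpha/d}$ \cite{dudley,chizat,manole,hundrieser}, and this rate is minimax up to logarithms \cite{nwr,manole,leung}. These results are stated for two marginals, and their entropy argument extends to several. To our knowledge, this was the best distribution-free rate available for sampled Kantorovich constraints, even with a fixed discriminator class.

\textbf{Sampled constraints.}
The scenario approach \cite{calafiore} bounds the probability that a fresh constraint is violated. Geiersbach and Milz \cite{geiersbach} prove consistency for sampled conic constraints, including the Kantorovich dual. Our removal lemma borrows an idea from sample-based property testing: a random sample is likely to contain one of many disjoint violations \cite{fischer,goldreich}. Nets of conjugate potentials play the role of containers, as in \cite{blais}. Our minimax bound combines parity secret sharing, moment matching \cite{lepski} and soft covering \cite{wyner}.

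\section{Problem Definition}

\textbf{Notation.}
Let $\mX=[0,1]^d$, $N\ge1$ and $\mI=\{0,\dots,N\}$. We write $\mu_0$ for the source distribution and $\mu_1,\dots,\mu_N$ for the generated distributions on $\mX$. As in \cite{cao}, the generators are fixed. Let $\lambda_0=1$ and $\lambda_i=-\lambda_i^+$ for $i\ge1$, where the $\lambda_i^+$ are positive and sum to one. A $t$-net of a class is a subset within distance $t$ of every member, in the supremum norm. For tuples of functions we take the largest norm of a component.

\textbf{Samples.}
The vectors $(X_j^{(0)},\dots,X_j^{(N)})$, $j\ge1$, are i.i.d.\ with marginals $\mu_0,\dots,\mu_N$. In domain $i$ we observe $X^{(i)}_1,\dots,X^{(i)}_{n_i}$, with empirical measure $\hat\mu_i$, and we put $n=\min_in_i$. This covers independent domains and also the case where each generator is applied to the same source points. Our lower bounds use independent domains.

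\begin{prob}[Multi-marginal Wasserstein distance]
For a cost $c$, let $W^*=\inf_\gamma\int c\,d\gamma$, where $\gamma$ ranges over the couplings of $\mu_0,\dots,\mu_N$.
\end{prob}

\begin{prob}[MWGAN distance \cite{cao}]
Let $\mF$ be a class of Borel functions on $\mX$, and consider the inter-domain constraint
\begin{equation}\label{eq:constraint}
\sum\nolimits_i\lambda_if(x_i)\le c(x_0,\dots,x_N).
\end{equation}
Let $\Omega$ consist of the $f\in\mF$ that satisfy \eqref{eq:constraint} on $\prod_i\operatorname{supp}\mu_i$, and let $\hat\Omega$ consist of those that satisfy it on $\prod_i\operatorname{supp}\hat\mu_i$. The population and empirical distances are
\[
W=\sup_{f\in\Omega}\sum\nolimits_i\lambda_i\int f\,d\mu_i,\qquad
\hat W=\sup_{f\in\hat\Omega}\sum\nolimits_i\lambda_i\int f\,d\hat\mu_i .
\]
\end{prob}

We assume $\Omega\ne\emptyset$. Integrating \eqref{eq:constraint} against a coupling gives $W\le W^*$. We call the class \emph{exact} if $W=W^*$. Exactness is the premise under which the shared discriminator is introduced in \cite[Theorem 1 and Remark 1]{cao}.

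Fix $\alpha\in(0,2]$ with $d>2\alpha$, a scale $\Delta>0$ and an accuracy $\epsilon\in(0,\Delta]$. Put
\[
D=d/\alpha>2,\qquad k=(\Delta/\epsilon)^D .
\]
Constants denoted by $C$ depend only on $d,N,\alpha$ and may change from line to line.

\begin{ass}[Cost]\label{ass:cost}
The cost is continuous on $([-2,2]^d)^{N+1}$ and $|c|\le\Delta$. Each function $g$ obtained by fixing all but one of its $N+1$ arguments satisfies $|g(x+v)+g(x-v)-2g(x)|\le\Delta\|v\|^\alpha$ whenever $x\pm v\in[-2,2]^d$.
\end{ass}

For a suitable $\Delta$, this holds with $\alpha=1$ for Lipschitz costs, such as the sums of Euclidean distances in \cite{cao}. It holds with $\alpha=2$ for sums of squared distances.

\begin{ass}[Capacity]\label{ass:cap}
Every $f\in\mF$ satisfies $|f|\le\Delta$, and $\mF$ has an $\epsilon$-net with at most $e^H$ elements, where $H\ge1$.
\end{ass}

We call $\mF=\{f_w\}$ a \emph{$(\kappa,L)$-class} if $w$ ranges over a subset of the unit ball of $\R^\kappa$, $|f_w|\le\Delta$, and $\|f_w-f_{w'}\|_\infty\le L\|w-w'\|$. This is the setting of \eqref{eq:old}. For $\epsilon\le L$, the volume bound gives Assumption \ref{ass:cap} with $H=\kappa\log(3L/\epsilon)$.

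\section{Sampled Inter-domain Constraints}

In this section Assumption \ref{ass:cost} holds with $\Delta=1$, and $m=N+1$. For a tuple $G=(g_0,\dots,g_N)$ we write $\oplus G(x)=\sum_ig_i(x_i)$. We say that $G$ is \emph{feasible on} a set if $\oplus G\le c$ there, and \emph{sample-feasible} if it is feasible on $\prod_i\operatorname{supp}\hat\mu_i$.

\subsection{Conjugate Envelopes}

A feasible tuple can be very irregular, but it lies below a regular one. The following lemma combines the convexification of \cite{gangbo} with the entropy estimate of \cite{hundrieser}.

\begin{lemma}[Envelopes]\label{lem:env}
For each $b\ge1$ there are a constant $C_b=C(b,d,N,\alpha)$ and a class $\Psi_b$ of continuous tuples, bounded by $C_b$ and feasible on $\mX^m$, with the following properties.
\begin{enumerate}
\item[(a)] If $G$ is bounded by $b$ and feasible on a nonempty product $\prod_iE_i\subset\mX^m$, then some $\psi\in\Psi_b$ satisfies $g_i\le\psi_i$ on $E_i$ for all $i$.
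\item[(b)] For $0<t\le1$, the class $\Psi_b$ has a $t$-net with at most $\exp(C_bt^{-D})$ elements.
\end{enumerate}
\end{lemma}

\subsection{A Removal Lemma}

We call a Borel tuple $G$ \emph{$(t,\eta)$-repairable} if there are Borel sets $B_i$ with $\mu_i(B_i)\le\eta$ such that $\oplus G\le c+t$ on $\prod_i(\mX\setminus B_i)$. This is automatic when $\eta\ge1$.

\begin{lemma}[Removal]\label{lem:removal}
Let $G$ be a fixed Borel tuple bounded by $b$. Let $0<t\le1$, $\eta>0$, and let $K\ge C_b(t/m)^{-D}$ be a positive integer. If $G$ is not $(t,\eta)$-repairable, then
\[
\Pr(G\text{ is sample-feasible})\le e^{-K}+me^{-n/6}
+\exp\Big(-(34m)^{-m}K\prod\nolimits_i\min\{1,\eta n_i/K\}\Big).
\]
\end{lemma}

A union bound over envelopes would require $n$ of order $K/\eta$. Lemma \ref{lem:removal} is useful far below that size. Its proof applies the union bound to a larger auxiliary sample, finds $K$ disjoint violations there, and then thins this sample down to the observed one.

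\section{Theoretical Analysis}

\subsection{Generalization Bound}

\begin{thm}[Generalization bound]\label{thm:upper}
Let Assumptions \ref{ass:cost} and \ref{ass:cap} hold, let $0<\delta<1$, and put
\[
h=\min\{k,\,H+\log(1/\delta)\},\qquad \mE=\epsilon+\Delta\sqrt{\log(1/\delta)/n}.
\]
Suppose that
\begin{align}
k\prod\nolimits_i\min\{1,n_i/k\}&\ge h,\tag{C1}\label{C1}\\
n&\ge h^{1-2/D}\Delta^2/\epsilon^2.\tag{C2}\label{C2}
\end{align}
Then, with probability at least $1-\delta$,
\[
W-C\mE\le\hat W\le W^*+C\mE .
\]
In particular $|\hat W-W|\le C\mE+(W^*-W)$, and the last term vanishes for an exact class.
\end{thm}

To interpret \eqref{C1}, throw $n_i$ points from each domain uniformly onto $k$ sites. The left side is, up to constants, the expected number of sites that receive a point from every domain. It has to reach the capacity.

\begin{remark}\label{rem:gap}
The term $W^*-W$ cannot be dropped at any sample size. Take $c=N^{-1}\sum_{i\ge1}\|x_0-x_i\|$, $\mu_0=\delta_0$ and $\mu_i=(1-p)\delta_{e_1}+p\delta_{pe_1}$ for $i\ge1$, where $0<p<1$. Take $f_w=w\mathbf 1_{\{0\}}$ with $0\le w\le1$. Then $W=p$ and $W^*=1-p+p^2$. With probability at least $1-p\sum_in_i$ the point $pe_1$ is never observed, and then $\hat W=1$. Now let $p\to0$.
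\end{remark}

The proof also shows that the constraints themselves generalize, under all couplings at once.

\begin{prop}[Constraint violation]\label{prop:viol}
Under the hypotheses of Theorem \ref{thm:upper}, with probability at least $1-\delta$, every $f\in\hat\Omega$ and every coupling $\gamma$ of $\mu_0,\dots,\mu_N$ satisfy
\[
\int\Big(\sum\nolimits_i\lambda_if(x_i)-c(x)\Big)_+d\gamma(x)\le C\epsilon+C\Delta\,\frac{H+\log(1/\delta)}n .
\]
\end{prop}

For the distance costs of \cite{cao} with constraints imposed everywhere, standard chaining suffices, and neither \eqref{C1} nor exactness is needed.

\begin{prop}[Fixed constraints]\label{prop:fixed}
Let $\alpha=1$ and let Assumption \ref{ass:cap} hold. Suppose that $c(x,y,\dots,y)\le\Delta\|x-y\|$ and that every $f\in\mF$ satisfies \eqref{eq:constraint} on $\mX^{N+1}$. Then \eqref{C2} implies $|\hat W-W|\le C\mE$ with probability at least $1-\delta$.
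\end{prop}

\subsection{Lower Bounds}

In this subsection the domains are sampled independently and $\lambda_i^+=1/N$. Let
\[
c_\alpha(x)=\frac{a_0\Delta}N\sum_{i=1}^N\|x_0-x_i\|^\alpha ,
\]
where $a_0=a_0(d,\alpha)\in(0,1]$ is small enough for Assumption \ref{ass:cost} to hold. Let $H\ge1$, and consider the condition
\begin{equation}\label{eq:few}
k\prod\nolimits_i\min\{1,n_i/k\}<h_0,\qquad\text{where } h_0=\min\{H,k,n\}.
\end{equation}

\begin{thm}[Sharpness]\label{thm:lower}
Let $c=c_\alpha$. In each of the following cases there are marginals and an exact class of at most $e^H$ functions, bounded by $\Delta$, with the stated property.
\begin{enumerate}
\item[(a)] If \eqref{eq:few} holds, then $\hat W\ge W+\epsilon/C$ with probability at least $3/4$.
\item[(b)] If $n<\min\{H,k\}^{1-2/D}\Delta^2/\epsilon^2$, then $\E\hat W\ge W+\epsilon/C$. For $\alpha=1$, all members of the class satisfy \eqref{eq:constraint} on $\mX^{N+1}$.
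\end{enumerate}
\end{thm}

Condition \eqref{C2} implies $n\ge h$. Hence one of the two cases applies whenever \eqref{C1} or \eqref{C2} fails with $h=\min\{H,k\}$. The next theorem shows that the obstruction in case (a) also affects every other estimator.

\begin{thm}[Minimax lower bound]\label{thm:minimax}
Suppose that \eqref{eq:few} holds, and put $q=\lceil\log(ek)/\log(ek/h_0)\rceil$. There are a cost satisfying Assumption \ref{ass:cost} and a class of at most $e^H$ functions, bounded by $\Delta$, with the following property. For every estimator $\tilde W$ there are marginals for which $W=W^*$ and
\[
\Pr\Big(|\tilde W-W|\ge\frac{\epsilon}{Cq^{3/2}}\Big)\ge\frac14 .
\]
\end{thm}

We always have $q\le2+\log k$. If $H\le k^{1-\beta}$ for some $\beta\in(0,1)$, then $q\le\lceil1/\beta\rceil$.

\subsection{Sample Complexity for Balanced Domains}

\begin{coll}[Sample complexity]\label{cor}
Let $d\ge(2+2/N)\alpha$, $n_0=\dots=n_N=n$ and $\epsilon\le\min\{\Delta,L\}/C$. Consider all costs satisfying Assumption \ref{ass:cost}, all marginals and all exact $(\kappa,L)$-classes. The sample size needed to guarantee $|\hat W-W|\le\epsilon$ with probability $4/5$ is, up to factors depending only on $d,N,\alpha$,
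\begin{equation}\label{eq:nstar}
n^*=\min\Big\{\kappa\log\frac{3L}\epsilon,\ \Big(\frac\Delta\epsilon\Big)^{d/\alpha}\Big\}^{\frac1{N+1}}
\Big(\frac\Delta\epsilon\Big)^{\frac{Nd}{(N+1)\alpha}} .
\end{equation}
If $\kappa\log(3L/\epsilon)\le k^{1-\beta}$ for a fixed $\beta\in(0,1)$, then every estimator needs order $n^*$ samples, with the constants now depending on $\beta$ as well.
\end{coll}

\begin{remark}
The size $n^*$ is of smaller order than \eqref{eq:old} when $\kappa\log(3L/\epsilon)\gg(\Delta/\epsilon)^{D-2-2/N}$. For fixed $\kappa,L,\Delta$ and $D>2+2/N$, it exceeds \eqref{eq:old} by a power of $1/\epsilon$. Thus \eqref{eq:old} is not sufficient for sampled constraints, even with an exact class and the cost $c_1$.
\end{remark}

\begin{remark}
For fixed $\kappa,L,\Delta$, the worst-case error in Corollary \ref{cor} is of order $(\log n/n^{N+1})^{\alpha/(Nd)}$. With two domains the exponent of the empirical transport rate doubles: up to the logarithm, $n^{-1/d}$ becomes $n^{-2/d}$ for the Euclidean cost, and $n^{-2/d}$ becomes $n^{-4/d}$ for its square. The gain in the exponent decreases as domains are added.
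\end{remark}

\section{Conclusion}

We have determined the sample complexity of the MWGAN distance with its constraints imposed on the training data. For balanced domains in high dimension it is a weighted geometric mean of the capacity of the discriminator and the complexity $\epsilon^{-d/\alpha}$ of unrestricted transport. We have not optimized the dependence of the constants on $d$ and $N$. The lower bound for arbitrary estimators uses a specially constructed cost and loses a logarithmic factor when $H=k^{1-o(1)}$, so the minimax rate for a prescribed cost remains open.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\textbf{Organization.}
Section \ref{sec:pre} lists the standard facts that we use. Section \ref{sec:lemmas} proves the two lemmas. Sections \ref{sec:upper} and \ref{sec:props} prove the upper bounds, Sections \ref{sec:lower} and \ref{sec:minimax} prove the lower bounds, and Section \ref{sec:cor} combines them.

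\section{Preliminaries}\label{sec:pre}

Dividing $c$, $f$, $L$ and $\epsilon$ by $\Delta$, we assume throughout that $\Delta=1$. We write $m=N+1$, $\mu g=\int g\,d\mu$, $V(G)=\sum_i\mu_ig_i$ and $\hat V(G)=\sum_i\hat\mu_ig_i$. If $G$ is feasible on $\mX^m$, then $V(G)\le W^*$.

\textbf{Entropy.}
Let $0<t\le1$. The $1$-Lipschitz functions on $\mX$ bounded by $1$ have a $t$-net of size at most $\exp(Ct^{-d})$ \cite[Section 2.7]{vw}. The convex functions among them have a $t$-net of size at most $\exp(Ct^{-d/2})$ \cite{bronshtein}.

\textbf{Uniform deviations.}
Let $\mA$ be a finite class bounded by $b$, with supremum norm covering numbers $\mathsf N(\mA,t)$. Dudley's entropy integral \cite[Section 2.14]{vw} and the bounded differences inequality give, with probability at least $1-\delta$,
\begin{equation}\label{eq:dudley}
\max_{g\in\mA}|(\hat\mu_i-\mu_i)g|\le\frac C{\sqrt{n_i}}\Big(\int_0^b\sqrt{\log(2\mathsf N(\mA,t))}\,dt+b\sqrt{\log(1/\delta)}\Big).
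\end{equation}

\textbf{Chernoff bounds.}
A binomial variable $Y$ satisfies $\Pr(Y\le u/2)\le e^{-u/8}$ if $\E Y\ge u$, and $\Pr(Y\ge2u)\le e^{-u/3}$ if $\E Y\le u$.

\section{Proofs of Lemmas \ref{lem:env} and \ref{lem:removal}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:env}]
Given $G$ and $E_0,\dots,E_N$ as in (a), define successively for $i=0,\dots,N$
\begin{equation}\label{eq:conj}
\psi_i(x_i)=\inf\Big\{c(x)-\sum_{j<i}\psi_j(x_j)-\sum_{j>i}g_j(x_j):\ x_j\in\mX\ (j<i),\ x_j\in E_j\ (j>i)\Big\}.
\end{equation}
By construction, $(\psi_0,\dots,\psi_i,g_{i+1},\dots,g_N)$ is feasible on $\mX^{i+1}\times\prod_{j>i}E_j$. Feasibility at the preceding step gives $\psi_i\ge g_i$ on $E_i$. By induction the $\psi_i$ are bounded in terms of $b$ and $N$, and they are continuous because $c$ is uniformly continuous. Let $\Psi_b$ be the set of all tuples obtained in this way. This proves (a).

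For (b), fix $i$ and put $r=(t/4)^{1/\alpha}\le1/2$. Let $\chi$ be a smooth even probability density supported in the unit ball. Let $c_r$ be the convolution of $c$ with $r^{-d}\chi(\cdot/r)$ in the variable $x_i\in[-3/2,3/2]^d$. Both $\chi$ and $\nabla^2\chi$ are even, and $\nabla^2\chi$ has integral zero. Hence $c_r-c$ and $\nabla^2_{x_i}c_r$ are integrals of second differences of $c$, and
\[
|c_r-c|\le r^\alpha/2,\qquad\|\nabla^2_{x_i}c_r\|\le A:=Cr^{\alpha-2},
\]
where we may assume $A\ge1$. Replacing $c$ by $c_r$ in the $i$-th formula \eqref{eq:conj} gives a function $\psi_{i,r}$ within $r^\alpha/2$ of $\psi_i$.

The function $A\|x_i\|^2/2-\psi_{i,r}(x_i)$ is a supremum of convex functions. It is bounded by $C'A$ on $[-3/2,3/2]^d$, where $C'=C'(b,d,N,\alpha)$, and so it is $4C'A$-Lipschitz on $\mX$. By Bronshtein's bound, such functions can be covered at radius $r^\alpha$ by $\exp(C''(A/r^\alpha)^{d/2})$ balls. Since $(A/r^\alpha)^{d/2}\le Ct^{-D}$, taking products over $i$ covers $\Psi_b$ by $\exp(C_bt^{-D})$ balls of radius $t/2$. Choose one member of $\Psi_b$ in each ball that meets it.
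\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:removal}]
The hypothesis forces $\eta<1$. Let $\mN$ be a $(t/m)$-net of $\Psi_b$ with $|\mN|\le e^K$. For $\psi\in\mN$ put $B_i(\psi)=\{g_i>\psi_i+t/m\}$. Outside these sets we have $\oplus G\le c+t$. Since $G$ is not repairable, each $\psi\in\mN$ has an index $i=i(\psi)$ with $\mu_i(B_i(\psi))>\eta$.

\emph{An auxiliary sample.}
Draw $M=\lceil16mK/\eta\rceil$ independent copies $(Y_j^{(0)},\dots,Y_j^{(N)})$ of the sample vector. By the Chernoff bound, outside an event of probability at most $e^Ke^{-2mK}\le e^{-K}$,
\begin{equation}\label{eq:many}
\#\{j\le M:Y_j^{(i)}\in B_i(\psi)\}>8mK\qquad\text{for all }\psi\in\mN\text{ and }i=i(\psi).
\end{equation}

\emph{Disjoint violations.}
Call $(j_0,\dots,j_N)$ a violation if $\oplus G>c$ at $(Y_{j_0}^{(0)},\dots,Y_{j_N}^{(N)})$. The indices within a violation may repeat. We claim that \eqref{eq:many} yields $K$ violations with pairwise disjoint index sets.

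Otherwise a maximal disjoint family uses fewer than $mK$ indices. Let $R\ne\emptyset$ be the set of remaining indices, and let $E_i=\{Y_j^{(i)}:j\in R\}$. By maximality, $G$ is feasible on $\prod_iE_i$. Lemma \ref{lem:env}(a) then gives $\psi\in\mN$ with $g_i\le\psi_i+t/m$ on $E_i$ for all $i$. So no index in $R$ is counted in \eqref{eq:many} for this $\psi$, a contradiction.

\emph{Thinning.}
Give the $M$ vectors independent uniform marks $\omega_j\in[0,1]$. Sort the vectors by their marks and append fresh independent copies. The resulting sequence is i.i.d., so we may take it to be the sequence from which the observations are drawn.

Put $p_i=\min\{1,n_i/(2M)\}$. Outside an event of probability at most $me^{-n/6}$, for each $i$ at most $n_i$ marks lie in $[0,p_i]$. In that case $Y_j^{(i)}$ is observed in domain $i$ whenever $\omega_j\le p_i$.

Given the auxiliary sample, each of the $K$ disjoint violations satisfies $\omega_{j_i}\le p_i$ for all $i$ with probability at least $\prod_ip_i$. These $K$ events are independent, so none of them occurs with probability at most $\exp(-K\prod_ip_i)$. Finally, $2M\le34mK/\eta$ gives $p_i\ge(34m)^{-1}\min\{1,\eta n_i/K\}$. Outside the three exceptional events the observed sample contains a violation.
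\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\begin{proof}
Since $1\le h\le k=\epsilon^{-D}$, condition \eqref{C2} gives $n\ge h$ and $n^{-1/2}\le\epsilon$. Almost surely $\Omega\subset\hat\Omega$. Applying Hoeffding's inequality in each domain to one $f\in\Omega$ with objective at least $W-\epsilon$ gives $\hat W\ge W-C\mE$ with probability at least $1-\delta/4$. It remains to bound $\hat W$ from above.

\textbf{Step 1: scales and deviations.}
Let $t_\ell=2^\ell\epsilon$ and $k_\ell=t_\ell^{-D}$ for $0\le\ell\le\ell_*$, where $\ell_*$ is the largest integer with $k_{\ell_*}\ge h$. Write $t_*=t_{\ell_*}$. Then $h^{-1/D}/2<t_*\le h^{-1/D}$, and \eqref{C2} gives
\begin{equation}\label{eq:scale}
t_*h/n\le t_*\sqrt{h/n}\le\epsilon,\qquad t_*^{1-D/2}/\sqrt n\le C\epsilon .
\end{equation}
We use \eqref{eq:dudley} in two ways. Each conclusion holds for all $i$ simultaneously, with probability at least $1-\delta/4$.
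\begin{enumerate}
\item[(i)] If $\mA$ is bounded by $C$ and $\log\mathsf N(\mA,t)\le C\max\{t,t_*\}^{-D}$ for $0<t\le1$, then $\max_{\mA}|(\hat\mu_i-\mu_i)g|\le C\mE$. Indeed, the entropy integral is at most $Ct_*^{1-D/2}$ because $D>2$.
\item[(ii)] If $\mA$ is bounded by $Ct_*$, $\log|\mA|\le Ch$ and $\log(1/\delta)\le h$, then $\max_{\mA}|(\hat\mu_i-\mu_i)g|\le Ct_*\sqrt{h/n}\le C\epsilon$.
\end{enumerate}
Estimate (i) applies to the components of the $t_*$-nets in Lemma \ref{lem:env}(b) when $b\le C$.

\textbf{Step 2: reduction to a finite family.}
Let $\mF_\epsilon$ be the net in Assumption \ref{ass:cap}, and let $\mN$ be a $t_*$-net of $\Psi_1$ with $\log|\mN|\le Ch$. Let $\mG$ be the deterministic family of tuples with components
\begin{equation}\label{eq:G}
g_i=\min\{\lambda_if'-\epsilon,\ \psi_i+t_*\},\qquad f'\in\mF_\epsilon,\ \psi\in\mN .
\end{equation}
These tuples are bounded by a constant $b$ and satisfy
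\begin{equation}\label{eq:top}
\oplus G\le c+mt_*\quad\text{on }\mX^m .
\end{equation}
Given $f\in\hat\Omega$, choose $f'\in\mF_\epsilon$ within $\epsilon$ of $f$. By Lemma \ref{lem:env}(a), choose $\psi\in\mN$ with $\lambda_if\le\psi_i+t_*$ on the sample from domain $i$, for every $i$. On that sample $g_i=\lambda_if'-\epsilon$, and hence $\lambda_if-2\epsilon\le g_i\le\lambda_if$. It follows that
\begin{equation}\label{eq:reduce}
\hat W\le2m\epsilon+\max\{\hat V(G):G\in\mG\text{ is sample-feasible}\}.
\end{equation}
If $h=k$, then $t_*=\epsilon$, and (i) gives $\hat V(G)\le\hat V(\psi)+m\epsilon\le W^*+C\mE$. This finishes the proof in that case. From now on $h=H+\log(1/\delta)$, so that $\log|\mG|\le Ch$.

\textbf{Step 3: removal at every scale.}
For a large constant $\Lambda$ put
\[
\theta_\ell=2^{-\ell D/2}+h/n,\qquad\eta_\ell=2\Lambda\theta_\ell,\qquad K_\ell=\lceil\Lambda k_\ell\rceil .
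\]
We claim that
\begin{equation}\label{eq:allscales}
k_\ell\prod\nolimits_i\min\{1,\theta_\ell n_i/k_\ell\}\ge h\qquad(0\le\ell\le\ell_*).
\end{equation}
Let $S$ be the set of $i$ for which the minimum is less than one. If $S=\emptyset$, the left side is $k_\ell\ge h$. If $S=\{i\}$, it is $\theta_\ell n_i\ge h$. If $|S|\ge2$, it is at least
\[
2^{\ell D(|S|/2-1)}\,k\prod_{i\in S}\frac{n_i}k\ \ge\ k\prod_{i\in\mI}\min\{1,n_i/k\}\ \ge\ h
\]
by \eqref{C1}. This proves the claim.

Call $G\in\mG$ \emph{good} if it is $(t_\ell,\eta_\ell)$-repairable for every $\ell\le\ell_*$. This property does not depend on the sample. If $G$ is not good, fix one scale $\ell$ at which it fails. Then $\eta_\ell<1$, so $n>2\Lambda h$. Also $K_\ell\ge\Lambda k_\ell\ge\Lambda h$ and $\eta_\ell/K_\ell\ge\theta_\ell/k_\ell$. For $\Lambda\ge C_bm^D$, Lemma \ref{lem:removal} and \eqref{eq:allscales} give
\[
\Pr(G\text{ is sample-feasible})\le(m+2)\exp\big(-(34m)^{-m}\Lambda h\big).
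\]
Fix $\Lambda=\Lambda(d,N,\alpha)$ so large that the sum of these bounds over $\mG$ is at most $e^{-h}/4\le\delta/4$. Outside an event of this probability, every sample-feasible $G\in\mG$ is good.

\textbf{Step 4: repair.}
Let $G$ be good, with exceptional sets $B_{i,\ell}$ at scale $\ell$. Define
\[
u_i=\epsilon+m\sum_{\ell=0}^{\ell_*}t_\ell\mathbf 1_{B_{i,\ell}} .
\]
Then $(g_i-u_i)_i$ is feasible on $\mX^m$. To see this, let $v=\oplus G(x)-c(x)$. There is nothing to prove if $v\le\epsilon$. Otherwise let $\ell\le\ell_*$ be the largest index with $t_\ell<v$. Some $x_i$ lies in $B_{i,\ell}$. Moreover $v\le mt_\ell$, by maximality if $\ell<\ell_*$ and by \eqref{eq:top} if $\ell=\ell_*$. Thus $v\le u_i(x_i)$.

Using $D>2$ and \eqref{eq:scale}, we also have
\begin{equation}\label{eq:u}
0\le u_i\le(2m+1)t_*,\qquad
\mu_iu_i\le C\epsilon\sum_{\ell\ge0}2^{\ell(1-D/2)}+Ct_*h/n\le C\epsilon .
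\end{equation}

\textbf{Step 5: the empirical objective.}
Put $b'=b+2m+1$. For each good $G$, Lemma \ref{lem:env}(a) gives a deterministic $\psi^G\in\Psi_{b'}$ with $g_i\le\psi_i^G+u_i$ on $\mX$. Let $\bar\psi^G$ be a nearest element in a fixed $t_*$-net of $\Psi_{b'}$ from Lemma \ref{lem:env}(b). Then
\[
\hat V(G)\le V(\psi^G)+\sum_i\mu_iu_i+\sum_i(\hat\mu_i-\mu_i)\bar\psi_i^G
+\sum_i(\hat\mu_i-\mu_i)\big(\psi_i^G+u_i-\bar\psi_i^G\big).
\]
The first term is at most $W^*$, and the second is at most $C\epsilon$ by \eqref{eq:u}. Uniformly over good $G$, the third is at most $C\mE$ by (i), and the fourth is at most $C\epsilon$ by (ii). Together with \eqref{eq:reduce} and Step 3, this gives $\hat W\le W^*+C\mE$. The four exceptional events have total probability at most $\delta$.
\end{proof}

\section{Proofs of Propositions \ref{prop:viol} and \ref{prop:fixed}}\label{sec:props}

We keep the notation of Section \ref{sec:upper}.

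\begin{proof}[Proof of Proposition \ref{prop:viol}]
For a pair $(f',\psi)$ in \eqref{eq:G}, let $A_i=\{\lambda_if'-\epsilon>\psi_i+t_*\}$. There are at most $e^{H+Ch}$ pairs, and the sample from domain $i$ misses $A_i$ with probability at most $e^{-n\mu_i(A_i)}$. So, with probability at least $1-\delta/2$, every such set that is missed has $\mu_i(A_i)\le C(H+\log(1/\delta))/n$.

Let $f\in\hat\Omega$, and take the pair and the tuple $G$ chosen in Step 2. Its sets $A_i$ are missed, and $\lambda_if\le g_i+2\epsilon$ outside $A_i$. If $h<k$, then on the event of Step 3 we take $u_i$ from Step 4. If $h=k$, we take $u_i=\epsilon$ and use \eqref{eq:top}. In both cases $(g_i-u_i)_i$ is feasible on $\mX^m$, $u_i\ge0$ and $\mu_iu_i\le C\epsilon$. Since $\sum_i\lambda_if(x_i)-c(x)\le3$ everywhere,
\[
\Big(\sum\nolimits_i\lambda_if(x_i)-c(x)\Big)_+\le\sum\nolimits_i\big(u_i+2\epsilon+3\cdot\mathbf 1_{A_i}\big)(x_i).
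\]
Integrate against $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Here $\Omega=\hat\Omega=\mF$, so it suffices to bound $\sup_f|(\hat\mu_i-\mu_i)f|$ for each $i$. Constraint \eqref{eq:constraint} at $(x,y,\dots,y)$ shows that every $f\in\mF$ is $1$-Lipschitz. Fix a $t_*$-net of size at most $\exp(Ct_*^{-d})$ of the $1$-Lipschitz functions bounded by $1$. Estimate (i) applies to it, since Step 1 uses only \eqref{C2}. If $h=k$, then $t_*=\epsilon$ and we are done.

Otherwise write $f=\bar f+(f'-\bar f)+(f-f')$, where $f'\in\mF_\epsilon$ is within $\epsilon$ of $f$ and $\bar f$ is a fixed net point within $t_*$ of $f'$. The three parts are controlled by (i), by (ii) and by $\|f-f'\|_\infty\le\epsilon$, respectively.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We begin with two observations that are also used in Section \ref{sec:minimax}. First, $[0,1/2]^d$ contains $s$ points at mutual distance at least $s^{-1/d}/4$, for every $s\ge1$.

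Second, suppose that each observation falls uniformly on one of $s$ sites. Call a site \emph{complete} if it is hit in every domain, and put $\rho=\prod_i\min\{1,n_i/s\}$. A union bound in each domain shows that $j$ given sites are all complete with probability at most $\rho^j$. Under \eqref{eq:few}, the set $S=\{i:n_i<k\}$ has at least two elements, because $h_0\le\min\{k,n\}$. Therefore, if $s\ge\Lambda k$ and $\Lambda\ge1$,
\begin{equation}\label{eq:complete}
s\rho\le(k/s)^{|S|-1}\,k\prod_{i\in S}\frac{n_i}k\le\frac{h_0}\Lambda .
\end{equation}

\begin{proof}[Proof of (a)]
Let $J=\lfloor h_0\rfloor$ and $\Lambda=\max\{256,6^D\}$. Choose a multiple $s$ of $J$ in $[\Lambda k,2\Lambda k]$, and choose sites $z_1,\dots,z_s\in[0,1/2]^d$ with separation $r=s^{-1/d}/4$. Split them into $J$ groups of equal size. Put
\[
a=a_0(r/2)^\alpha/N,\qquad\text{so that }\epsilon/C\le a\le\epsilon/6,
\]
and define $\tau\le r/2$ by $a_0\tau^\alpha=a/4$.

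Let $\mu_0$ be uniform on the points $z_j$, and let every other marginal be uniform on the points $z_j+\tau e_1$. We regard $z_j+\tau e_1$ as belonging to site $j$. On the product of the supports, the cost is $a/4$ if all points belong to the same site, and at least $a$ otherwise. Hence $W^*=a/4$.

For each nonempty union $T$ of groups, let
\[
f_T(x)=a\sum_{j\in T}(1-\|x-z_j\|/\tau)_+ .
\]
This function equals $a$ at the source points of $T$ and vanishes at all other support points. Let $\mF$ consist of the functions $f_T$ and of $f_{\{1,\dots,s\}}/4$. Then $|\mF|=2^J\le e^H$. The last function belongs to $\Omega$ and has objective $a/4$, so $W=W^*$.

Now let $T$ be the union of the groups without a complete site. Every observed tuple whose source point lies in $T$ has cost at least $a$. So, if $T\ne\emptyset$, then $f_T\in\hat\Omega$ and $\hat W\ge a\hat\mu_0(T)$. By \eqref{eq:complete}, the expected number of groups outside $T$ is at most $h_0/\Lambda$. Summing over all groups $R$, we also have $\E\sum_R\hat\mu_0(R)^2\le1/J+1/n_0\le2/J$. The Cauchy--Schwarz inequality gives
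\[
\E[1-\hat\mu_0(T)]\le\sqrt{\frac{h_0}\Lambda\cdot\frac2J}\le\frac2{\sqrt\Lambda}\le\frac18 .
\]
Thus, with probability at least $3/4$, we have $\hat\mu_0(T)\ge1/2$ and $\hat W-W\ge a/4$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $J=\lfloor h_0\rfloor$. Take $2J$ sites $z_1,z_1',\dots,z_J,z_J'$ with separation $r=(2J)^{-1/d}/4$, and let all marginals be uniform on them. Put $a=a_0r^\alpha/(2N)$ and $\phi(x)=(1-2\|x\|/r)_+$. Let $\mF$ consist of the $2^J$ functions
\[
f_\sigma(x)=a\sum_j\sigma_j\big(\phi(x-z_j)-\phi(x-z_j')\big),\qquad\sigma\in\{-1,1\}^J .
\]
At a tuple of equal sites both sides of \eqref{eq:constraint} vanish. At any other tuple of sites the cost is at least $2a$. Hence $\Omega=\hat\Omega=\mF$ and $W=W^*=0$. For $\alpha=1$ each $f_\sigma$ is $a_0$-Lipschitz, so it satisfies \eqref{eq:constraint} everywhere.

Maximizing over $\sigma$ gives $\hat W=a\sum_j|\sum_i\lambda_i(\hat\mu_i\{z_j\}-\hat\mu_i\{z_j'\})|$. Choose $i$ with $n_i=n$, and let $Y=n(\hat\mu_i\{z_1\}-\hat\mu_i\{z_1'\})$. Conditioning on domain $i$ and using Jensen's inequality gives $\E\hat W\ge aJ\,\E|Y|/(Nn)$. With $v=n/J\ge1$ we have $\E Y^2=v$ and $\E Y^4\le v+3v^2\le4v^2$. H\"older's inequality then gives $\E|Y|\ge\sqrt v/2$, and therefore
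\[
\E\hat W\ge C^{-1}h_0^{1/2-1/D}n^{-1/2}.
\]
If $h_0=\min\{H,k\}$, this is at least $\epsilon/C$ by hypothesis. If $h_0=n$, it equals $n^{-1/D}/C$, which is at least $\epsilon/C$ because $n\le k$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{sec:minimax}

\begin{proof}
We hide one sign at each site, in such a way that it is visible only when the site is complete. The optimal discriminator will depend only on these signs.

\textbf{Step 1: the cost.}
Let $\Lambda$ be a large constant. Since $q\le2+\log k$, we can choose a multiple $s$ of $3q$ in $[\Lambda k,2\Lambda k]$, and then $q^3/s\le C/\Lambda$. Split the sites $1,\dots,s$ into blocks, each with $2q$ \emph{ordinary} sites and $q$ \emph{spare} sites. Choose points $z(i,j,\sigma)\in\mX$ with separation $r=(2ms)^{-1/d}/4$, one for each domain $i$, site $j$ and sign $\sigma$. At the tuple $(z(i,j_i,\sigma_i))_{i\in\mI}$, define the cost by the first applicable rule:
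\begin{itemize}
\item it is $-a$ if $j_0=\dots=j_N$ is an ordinary site and $\prod_i\sigma_i=-1$;
\item it is $0$ if $j_1=\dots=j_N$ lies in the block of $j_0$, and $j_0,j_1$ are not both spare;
\item it is $a$ otherwise.
\end{itemize}
Extend it by $c(x)=\sum_zc(z)\prod_i\phi((x_i-z_i)/r)$, where the sum runs over these tuples, and $\phi$ is smooth, takes values in $[0,1]$, is supported in the open ball of radius $1/2$ and has $\phi(0)=1$. The summands have disjoint supports. Hence $|c|\le a$, and the second differences with increment $v$ are at most $Ca\min\{1,\|v\|^2/r^2\}\le Ca\|v\|^\alpha/r^\alpha$. Assumption \ref{ass:cost} therefore holds with $a=r^\alpha/C$. This choice is comparable to $\Lambda^{-1/D}\epsilon$, and $a\le\epsilon/6$ for large $\Lambda$.

\textbf{Step 2: the marginals and their optimal discriminator.}
Given signs $(\sigma_{ij})$, let $\mu_i$ be uniform on the $s$ points $z(i,j,\sigma_{ij})$. Put $\xi_j=\prod_i\sigma_{ij}$. Call an ordinary site \emph{negative} if $\xi_j=-1$, and let $y_B$ be the number of negative sites in block $B$.

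Define $f_\xi$ block by block, with the same value for both signs of a point. If $y_B\le q$, let $f_\xi=-a$ at the source points of the negative sites of $B$. If $y_B>q$, let $f_\xi=-a$ at the source points of all ordinary sites of $B$, and at the points of domains $1,\dots,N$ of all its spare sites. Let $f_\xi=0$ everywhere else.

On the product of the supports, the left side of \eqref{eq:constraint} equals $-a$ under the first rule, is at most $0$ under the second, and is always at most $a$. So $f_\xi$ satisfies the population constraints. Block $B$ contributes $-ay_B/s$ to the objective if $y_B\le q$, and $(-2qa+qa)/s$ otherwise. The objective is thus
\[
w(\xi)=-\frac as\sum_B\min\{y_B,q\}.
\]
There is a coupling with this cost. In each block choose $q$ ordinary sites of which $\min\{y_B,q\}$ are negative, and match each with itself in all domains. Match the other $q$ ordinary source sites with the spare sites, and the spare source sites with the other $q$ ordinary sites, in the same way in domains $1,\dots,N$. It follows that $W=W^*=w(\xi)$ whenever $f_\xi\in\mF$.

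\textbf{Step 3: two priors.}
Let $\Pi_0$ and $\Pi_1$ be the uniform laws of $\xi\in\{-1,1\}^s$ conditioned on all $y_B$ being even and all $y_B$ being odd, respectively. Comparing coefficients of $x^{q-1}$ in $(1-x)^{2q}(1-x)^{-2}$ gives
\[
\sum_{y=0}^{2q}(-1)^y\binom{2q}y(q-y)_+=(-1)^{q-1}\binom{2q-2}{q-1}.
\]
Since $\min\{y,q\}=q-(q-y)_+$, the two means of $\min\{y_B,q\}$ differ by $2\cdot4^{-q}\binom{2q-2}{q-1}\ge1/(4\sqrt q)$. So the two means of $w(\xi)$ differ by some $g\ge a/(12q^{3/2})$.

Under either prior the blocks are independent. Each is conditioned on an event of probability $1/2$, so $\operatorname{Var}\min\{y_B,q\}\le\E(y_B-q)^2\le q$. Hence $\operatorname{Var}w(\xi)\le a^2/(3s)$. Call $\xi$ \emph{atypical} for a prior if $w(\xi)$ is at distance at least $g/4$ from its mean. By Chebyshev's inequality this has probability at most $Cq^3/s\le C/\Lambda$.

\textbf{Step 4: a small class.}
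Put $J=\lfloor e^{h_0}/2\rfloor\ge e^{h_0}/4$. For $\nu\in\{0,1\}$, draw a list $\mathcal C_\nu$ of $J$ independent vectors from $\Pi_\nu$. Let $\mF$ consist of the $f_\xi$ with $\xi$ in either list, so that $|\mF|\le e^H$. Under hypothesis $\nu$, choose $\xi$ uniformly from $\mathcal C_\nu$, choose $(\sigma_{ij})$ uniformly subject to $\prod_i\sigma_{ij}=\xi_j$, and sample the resulting marginals.

The site labels of the observations are independent of all signs. Let $U$ be the set of complete sites. At any other site at most $N$ of the $N+1$ signs are seen, and these are uniform whatever $\xi$ is. So, given the site labels, the law of the data depends on $\xi$ only through $\xi|_U$.

By \eqref{eq:complete} we have $\rho\le h_0/(ek)$, and the choice of $q$ gives $\rho^q\le1/(ek)$. The probability that $U$ contains all ordinary sites of some block is therefore at most $s\rho^{2q}\le s\rho\cdot\rho^q\le1/\Lambda$. With $\theta=\Lambda^{-1/2}$, Markov's inequality and \eqref{eq:complete} also give $\Pr(|U|>\theta h_0)\le\theta$.

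Fix $U$ outside these two events. Then $\xi|_U$ is uniform on $\{-1,1\}^U$ under both priors. The empirical law of $J$ independent uniform draws from this set has expected $\chi^2$-divergence from the uniform law equal to
\[
\frac{2^{|U|}-1}J\le4e^{-h_0}(e^{\theta h_0}-1)\le4\theta ,
\]
where the last step uses convexity of the exponential. Its expected total variation distance from the uniform law is thus at most $\sqrt\theta$. Averaging over $U$, the total variation distance $\mathrm{TV}$ between the two laws of the data has expectation at most $C\Lambda^{-1/4}$ over the choice of the lists.

\textbf{Step 5: testing.}
Let $\pi_\nu$ be the fraction of atypical vectors in $\mathcal C_\nu$. Fix $\Lambda$ large enough that $\E(\mathrm{TV}+\pi_0+\pi_1)\le1/2$, and fix lists with $\mathrm{TV}+\pi_0+\pi_1\le1/2$.

Suppose that an estimator satisfies $\Pr(|\tilde W-W|\ge g/4)<1/4$ for each of the finitely many systems of marginals in Step 4. Test the two hypotheses by choosing the prior mean of $w(\xi)$ nearer to $\tilde W$. The sum of the two error probabilities is then less than $1/2+\pi_0+\pi_1\le1-\mathrm{TV}$, which is impossible. Since $g/4\ge\epsilon/(Cq^{3/2})$, the theorem follows.
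\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec:cor}

\begin{proof}
Let $H=\kappa\log(3L/\epsilon)$. Multiplying $\epsilon$ by a constant, while keeping $\epsilon\le\min\{1,L\}$, changes $k$, $H$ and $n^*$ by bounded factors.

For balanced domains, \eqref{C1} reads $n\ge k(h/k)^{1/(N+1)}$ and \eqref{C2} reads $n\ge k(h/k)^{1-2/D}$. The first implies the second, because $h\le k$ and $D\ge2+2/N$. Theorem \ref{thm:upper} with $\delta=1/5$ and accuracy $\epsilon/C$ shows that $Cn^*$ samples suffice.

Conversely, if $n<n^*$, then $n<k$ and $k(n/k)^{N+1}<\min\{H,k,n\}$, which is \eqref{eq:few}. The classes constructed for Theorems \ref{thm:lower}(a) and \ref{thm:minimax} consist of at most $e^H$ functions $f^{(j)}$, each bounded by $\epsilon/6$. By the volume bound, the unit ball of $\R^\kappa$ contains at least $(3L/\epsilon)^\kappa=e^H$ points $w_j$ at mutual distance at least $\epsilon/(3L)$. Define
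\[
f_w=\sum_j\big(1-6L\|w-w_j\|/\epsilon\big)_+\,f^{(j)} .
\]
At most one term is nonzero for each $w$, so this is a $(\kappa,L)$-class containing every $f^{(j)}$. Enlarging an exact class leaves $W=W^*$ unchanged and cannot decrease $\hat W$. Hence both lower bounds hold for $(\kappa,L)$-classes.

Applying Theorem \ref{thm:lower}(a) at accuracy $C\epsilon$ shows that $n^*/C$ samples are necessary for $\hat W$. For the last assertion, apply Theorem \ref{thm:minimax} at accuracy $\epsilon'=C\lceil2/\beta\rceil^{3/2}\epsilon$. If $\epsilon$ is small enough in terms of $\beta,d,N,\alpha$, the corresponding quantities satisfy $H'\le H\le k^{1-\beta}\le(k')^{1-\beta/2}$. Then $q\le\lceil2/\beta\rceil$. So, with fewer than $n^*(\epsilon')$ samples, every estimator errs by more than $\epsilon$ with probability at least $1/4$ for some marginals.
\end{proof}

\end{document}
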